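# A sharp identification bound and a rate-optimal estimator for genotype patterns under genotype-independent missing data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Scoring a multi-locus pattern requires the number of its carriers among cases and among controls. Genotyping failures are correlated, and even if each locus is rarely missing, a long pattern may be fully observed in nobody. We ask how much the incomplete records still reveal.

**Results:** Let $T\ge2$ be an integer. Suppose that each locus is missing with probability at most $1/T$, and that the set of missing loci is independent of the genotype but otherwise arbitrary. We prove that the distribution of the records confines the frequency of every pattern, of any length, to an interval of width $2^{1-T}$. This width is exactly optimal. If the data are only missing at random, with the same rate bound at every genotype, the optimal width is $1/T$.

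Next, consider $n$ individuals whose missing sets are exchangeable and independent of their genotypes, with at most $d\le n/2$ missing calls per locus. We give a polynomial-time estimator of the number of carriers with expected error at most $n2^{-\lfloor n/d\rfloor}+O(\sqrt d)$. When $d$ divides $n$, this is minimax optimal up to a constant factor. The upper bounds follow from a structure theorem for random coverings.

**Availability:** The algorithm is given in Figure 1. The paper is theoretical and reports no experiments.

## 1 INTRODUCTION

Many association methods look for a conjunction of single nucleotide polymorphism (SNP) states that is more common in one phenotypic class than in another. Yosef *et al.* (2007) cast this as a search for heavy bicliques in a graph of individuals and features. About 6.8% of their entries were unknown. They scored these as absent edges, and dropped patterns whose fully observed patients were skewed towards the class of interest. They also tried imputation and restriction to fully observed patients, and named missing data as an unresolved difficulty.

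The difficulty grows with the length of the pattern. If each locus is missing at rate $\eta$, a pattern on $1/\eta$ loci can already be incomplete in every individual. Counting all records that show no contradiction gives a bias of at most $\eta$ at any length. To our knowledge, no bound of smaller order was known that holds for all lengths and all correlations among the failures.

The closest earlier work is lossy population recovery (Dvir *et al.*, 2012; Moitra and Saks, 2013; Polyanskiy *et al.*, 2017; De *et al.*, 2020). There the entries are erased *independently*, and for $\eta\le1/2$ the frequency of any string can be estimated at the parametric rate in any dimension. The estimators invert a product channel. They do not apply when plates, probes or samples fail in unknown combinations.

A second line of work bounds a joint probability from marginals. For a given family of marginals the best bounds solve a linear program (Hailperin, 1965; Rüschendorf, 1991; see Tabri, 2026, for selectively incomplete records). Approximate inclusion–exclusion estimates the gap when all marginals of one order are known (Linial and Nisan, 1990; Kahn *et al.*, 1996). A missing rate of $1/T$ does reveal all marginals of order $T-1$, but these say almost nothing about a conjunction of many more than $T^2$ events.

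In this work we determine the worst-case gap exactly. For missingness that is independent of the genotype, it is $2^{1-T}$. The case of $T$ loci, one of which is hidden at random, is classical (Linial and Nisan, 1990; Naor and Shamir, 1995). Our theorem says that no longer pattern and no other correlation structure is worse. If every locus has a call rate of at least 95%, the frequency of every pattern is determined to within $2\times10^{-6}$, in place of $0.05$. We also construct an estimator that attains the resulting minimax rate without a model of the genotypes or of the failures.

Section 2 sets up the problem, and Section 3 constructs a score for incomplete records. Section 4 derives the bounds and applies them to discriminating patterns. The longer proofs are in the appendices.

## 2 PROBLEM DEFINITION

A *genotype* is a vector $x=(x_1,\dots,x_m)$ with finitely many states at each locus. A *pattern* consists of a set $S$ of $k$ loci and, for each $v\in S$, a nonempty proper set $B_v$ of allowed states. Its *violation set* at $x$ is
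$$V(x)=\{v\in S: x_v\notin B_v\}.$$
We call $x$ a *carrier* if $V(x)=\emptyset$. The *frequency* of the pattern under a genotype distribution $\mu$ is the probability of a carrier.

A *mask* is a set $R$ of loci. The *record* of $x$ under $R$ consists of $R$ and the states of $x$ outside $R$. In particular, it shows the set $V(x)\setminus R$ of visible violations.

A *mechanism* draws the mask from a distribution $\pi(\cdot\mid x)$. It has *rate at most* $\eta$ if $\pi(v\in R\mid x)\le\eta$ for all $v$ and $x$. We use the standard classes of mechanisms that originate with Rubin (1976):

- *Missing completely at random* (MCAR): $\pi(R\mid x)=\nu(R)$ for an arbitrary distribution $\nu$.
- *Missing at random* (MAR): $\pi(R\mid x)$ depends on $x$ only through the states outside $R$.

**DEFINITION 1.** *The ambiguity $\Delta(\eta)$ of a class of mechanisms is the supremum of the difference between the frequencies of a pattern under $\mu$ and $\mu'$. The supremum is over all $m$, all patterns, and all pairs $(\mu,\pi)$, $(\mu',\pi')$ that give the same distribution of records, where $\pi,\pi'$ belong to the class and have rate at most $\eta$.*

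Ambiguity is the uncertainty that remains with unlimited data. For a finite study we make no assumption on the genotypes at all.

**DEFINITION 2 (Cohort model).** *Genotypes of $n$ individuals and a list of masks $R_1,\dots,R_n$ are fixed. Individual $p$ receives $R_{\sigma(p)}$, where $\sigma$ is a uniformly random permutation. Given the records, estimate the number $N$ of carriers.*

Masks that are exchangeable and independent of the genotypes fit this model once we condition on their unordered list. Masks drawn independently from an unknown $\nu$ are an example.

## 3 ALGORITHMIC APPROACH

### 3.1 The covering index

The number of visible violations is a poor summary of a record, because many loci may always fail together. We replace it by a random integer that measures how hard the violations are to hide.

Let masks $R_1,\dots,R_q$ have rates $\lambda_r\ge0$ such that
$$\sum_{r:\,v\in R_r}\lambda_r\le1\qquad\text{for every }v\in S.\tag{1}$$
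Mask $r$ arrives at an exponential time $\xi_r$ of rate $\lambda_r$, independently of the others. The *cover time* of $U\subseteq S$ is
$$C(U)=\max_{v\in U}\ \min_{r:\,v\in R_r}\xi_r,\qquad C(\emptyset)=0.$$
It is infinite if some element of $U$ has total rate zero.

This is the maximum of a vector of Marshall and Olkin (1967), or a coupon collector with group drawings in continuous time. Earlier work on such collectors studies the mean and concentration of the cover time (Adler and Ross, 2001; Falgas-Ravry *et al.*, 2020). We need an exact description of its distribution. Let $I(U)$ be the output of the procedure in Figure 1, with $I(U)=\infty$ if it does not halt.

```
Index(U)
    i ← 0;  ℓ(r) ← 0 for every mask r
    while U is nonempty:
        v ← first element of U;  s ← 0;  winner ← none
        while winner = none:
            i ← i + 1;  draw z from the unit exponential distribution
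            if z > s:
                s ← z
                draw a mark: each r with v ∈ R_r has probability λ_r,
                             and otherwise there is no mark
                if the mark is r and s > ℓ(r):  winner ← r
        for each r with v ∈ R_r:  ℓ(r) ← max(ℓ(r), s)
        U ← U \ R_winner
    return i
```

**Fig. 1.** Sampling the covering index. One pass through the outer loop is called a round.

**THEOREM 1.** *Assume (1), and let $a_i(U)=\Pr(I(U)=i)$. For all $U\subseteq S$ and $t\ge0$,*
$$\Pr(C(U)\le t)=\sum_{0\le i<\infty}a_i(U)\,(1-e^{-t})^i .$$

Thus every such cover time is a mixture of classical ones, namely maxima of $i$ independent unit exponentials. The proof is in Appendix A. Always turning to the first uncovered element is an idea borrowed from the decision trees used to prove the switching lemma of Håstad (1986).

### 3.2 Scoring incomplete records

Fix an integer $T\ge2$ and a mask distribution $\nu$ with $\nu(v\in R)\le1/T$ for every $v\in S$. Give each mask $R$ the rate $T\nu(R)$, so that (1) holds. Define
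$$b_i=2^{-T}\sum_{j>i}\binom Tj,\qquad h_i=\frac{(-1)^i\,b_i}{\binom{T-1}{i}}\quad(0\le i\le T-1),$$
and put $h_i=0$ for $i\ge T$, including $i=\infty$.

A record with visible violations $U$ receives the random score $h_{I(U)}$. Since $h_i$ vanishes for $i\geq T$, the procedure can be stopped after $T$ draws. Write $H(U)=\mathbb E\,h_{I(U)}$.

**THEOREM 2.** *All scores lie in $[-1/(T-1),\,1]$. For every $V\subseteq S$,*
$$\Big|\,\mathbb E_{R\sim\nu}\,H(V\setminus R)-\mathbf 1[V=\emptyset]\,\Big|\le2^{-T}.$$

The proof is in Appendix B. The score uses the effect of further masking to undo the masking that has already occurred, in the spirit of simulation-extrapolation (Cook and Stefanski, 1994). Theorem 1 is what keeps this extrapolation bounded.

## 4 THEORETICAL RESULTS

### 4.1 The exact ambiguity

**THEOREM 3.** *For every integer $T\ge2$,*
$$\Delta_{\rm MCAR}(1/T)=2^{1-T},\qquad \Delta_{\rm MAR}(1/T)=\Delta_{\rm all}(1/T)=1/T,$$
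*where the last class contains all mechanisms.*

*Proof.* Under MCAR, the distribution of the records determines $\nu$, and hence the mean of $H(V(x)\setminus R)$. By Theorem 2 the frequency is within $2^{-T}$ of this mean. This gives the upper bound.

For the lower bound, take $T$ binary loci and hide one uniformly at random. Let $\mu$ and $\mu'$ be uniform on the vectors of even and odd parity. They give the same distribution of records. The all-zero pattern has frequencies $2^{1-T}$ and $0$.

For an arbitrary mechanism, let $f$ be the frequency and $f^*$ the probability that a record shows no violation. A non-carrier shows none with probability at most $1/T$. Hence $f\in[f^*-1/T,\,f^*]$, and $\Delta_{\rm all}(1/T)\le1/T$.

It remains to attain this value under MAR. Use genotypes $(y,c)\in\{0,1\}^T\times\{0,1\}^{2T-2}$ and the pattern $y=0$. Write $e_i$ for the unit vectors and $|c|$ for the number of ones in $c$. Set
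$$A=\{(0,c):|c|=T-1\}\ \cup\ \{(e_i,c):i\le T,\ |c|=T-2\},$$
$$A'=\{(e_i,c):i\le T,\ |c|=T-1\}.$$
Join a point of $A$ to a point of $A'$ if they differ at one locus. A point of $A$ has $T$ neighbors, obtained by setting one bit of $y$ in the first part and one bit of $c$ in the second. A point of $A'$ has $1+(T-1)$ neighbors. The graph is therefore $T$-regular, and $|A|=|A'|=T\binom{2T-2}{T-1}$.

At a point of $A\cup A'$, choose an incident edge uniformly and hide the locus at which its ends differ. Elsewhere hide nothing. The probability of hiding a locus is the same for both of its states, so the mechanism is MAR, with rate at most $1/T$. Under the uniform distribution on either $A$ or $A'$, the record is a uniformly random edge. The two frequencies are $1/T$ and $0$. ∎

By monotonicity, for every $0<\eta\le1/2$,
$$2^{1-\lceil1/\eta\rceil}\le\Delta_{\rm MCAR}(\eta)\le2^{1-\lfloor1/\eta\rfloor}.$$

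The MCAR upper bound uses a genotype only through its violation set, so the states need not be discrete. For example, take $B_v=(-\infty,t_v]$. Under MCAR with rate at most $1/T$, the records then determine the *joint distribution function* of a random vector in any dimension to within $2^{1-T}$ at every point.

### 4.2 Unequal missing rates

A few poorly typed loci should not dictate the bound. Under MCAR, the records determine the genotype marginal outside each mask that has positive probability. Let $\mathcal R$ be the family of these masks. If one of them avoids $S$, the frequency is determined exactly.

Otherwise, let $\tau$ be the least size of a subset of $S$ that meets every mask in $\mathcal R$. Let $\tau^*$ be its fractional relaxation: the minimum of $\sum_{v\in S}y_v$ over $y\ge0$ with $\sum_{v\in R\cap S}y_v\ge1$ for all $R\in\mathcal R$.

**THEOREM 4.** *Suppose that every mask in $\mathcal R$ meets $S$. Among pairs of distributions with equal marginals outside each $R\in\mathcal R$, the largest difference in frequency lies between $2^{1-\tau}$ and $2^{1-\lfloor\tau^*\rfloor}$.*

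*Proof.* By linear programming duality, there are nonnegative weights on $\mathcal R$ of total $\tau^*$ that put weight at most $1$ on the masks containing any $v\in S$. Normalize them to a distribution $\nu$ and apply Theorem 2 with $T=\lfloor\tau^*\rfloor$. If $T=1$, the upper bound is trivial.

For the lower bound, take $\tau$ loci that meet every mask. On each use one allowed and one forbidden state, and apply the parity construction. Keep all other loci fixed, at allowed states if they are in $S$. ∎

The next statement gives the worst case, within a factor of two, for every profile of missing rates.

**COROLLARY 1.** *Under MCAR, let the loci of $S$ have missing rates $\eta_1\ge\dots\ge\eta_k$. If their sum is less than $1$, the frequency is determined. Otherwise, let $j$ be least with $\eta_1+\dots+\eta_j\ge1$. The frequency is then determined to within $2^{2-j}$, and some MCAR mechanism with these rates leaves a gap of at least $2^{1-j}$.*

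*Proof.* If the sum is less than $1$, some mask avoids $S$. For the upper bound in the second case, we may assume that every mask meets $S$. Suppose that $\tau^*\le j-1$, and take an optimal $y$ with all $y_v\le1$. Averaging its constraints over the mask gives
$$1\le\sum_vy_v\eta_v\le\eta_1+\dots+\eta_{j-1}<1,$$
a contradiction. So $\lfloor\tau^*\rfloor\ge j-1$, and Theorem 4 applies.

For the lower bound, place arcs of lengths $\eta_v$ on a circle of length $1$ so that the first $j$ arcs cover it. Hide the loci whose arcs contain a uniformly random point. Then $\tau\le j$. ∎

### 4.3 Counting carriers in a cohort

In the cohort model, let $d$ be the largest number of missing calls at a locus of $S$. If $d=0$, we count the carriers directly. For $1\le d\le n/2$, put $T=\lfloor n/d\rfloor$ and let $\nu$ be the empirical distribution of the $n$ masks. Score each record independently as in Section 3.2, and let $\hat N$ be the sum of the scores.

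**THEOREM 5.** *Consider the cohort model with $1\le d\le n/2$.*

*(a) For $0<\delta<1$ and $L=\ln(4/\delta)$, with probability at least $1-\delta$,*
$$|\hat N-N|\le n2^{-T}+12\big(\sqrt{dL}+L\big).$$
*Consequently $\mathbb E|\hat N-N|\le n2^{-T}+O(\sqrt d)$, with an absolute constant. Computing $\hat N$ takes $O(n^2k)$ arithmetic operations and random draws.*

*(b) Suppose that $n=Td$. For every estimator, there is an instance with at most $d$ missing calls per locus on which its expected error is at least $\max\{n2^{-T},\sqrt d/5\}$.*

The proof is in Appendix C. The error bound does not involve $k$. Once $n2^{-T}\le\sqrt d$, a pattern of any length can be counted as accurately, up to a constant factor, as a single SNP with $d$ missing calls.

### 4.4 Application to discriminating patterns

Yosef *et al.* (2007) define the weight $W$ of a pattern as its number of positive carriers minus its number of negative carriers. Let $\hat W$ be the difference of the estimates computed separately in the two classes. The two lists of masks may be entirely different, so missingness may depend on the phenotype.

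**COROLLARY 2.** *Suppose that the cohort model holds within each class, and that each locus is missing in at most a fraction $\eta\le1/2$ of each class. Let $n$ be the total number of individuals. Fix $M$ patterns and put $L=\ln(8M/\delta)$. With probability at least $1-\delta$, all of them satisfy*
$$|\hat W-W|\le\varepsilon:=n2^{-\lfloor1/\eta\rfloor}+24\big(\sqrt{\eta nL}+L\big).$$
*On this event, a maximizer of $\hat W$ among the $M$ patterns has true weight within $2\varepsilon$ of the best among them.*

*Proof.* Apply Theorem 5(a) to each class and pattern, with failure probability $\delta/(2M)$. ∎

For comparison, take two classes of equal size and a pattern on $1/\eta$ loci that everybody carries. Let every negative individual lack one of these calls, and let the positives lack none. The true weight is $0$, but scoring unknown entries as absent edges gives $n/2$. A filter for skewed missingness removes this false discovery, but it also removes a real pattern with the same masks. Corollary 2 covers both situations.

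### 4.5 Compound patterns and complete genotypes

The bound extends to unions of short patterns, which model genetic heterogeneity.

**COROLLARY 3.** *Consider a conjunction or a disjunction of any number of conditions, each involving at most $c$ loci. Under MCAR with rate at most $1/(cT)$, where $T\ge2$ is an integer, its probability is determined to within $2^{1-T}$. This bound is attained.*

*Proof.* By complementation it suffices to treat conjunctions. Regard each condition as a new locus that is missing whenever one of its inputs is missing. The new mechanism is MCAR with rate at most $1/T$, so Theorem 3 applies.

For sharpness, use the parity construction on $cT$ loci. Split them into $T$ groups of size $c$, and require even parity in every group. The two probabilities are $2^{1-T}$ and $0$. ∎

We can also solve population recovery under unknown, correlated erasures. The reduction to prefixes is that of Dvir *et al.* (2012).

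**COROLLARY 4.** *In the cohort model, suppose that each of the $m$ loci has at most $\alpha$ states and at most $\eta n$ missing calls, where $\eta\le1/2$. Put*
$$L=\ln(4nm\alpha/\delta),\qquad \varepsilon=n2^{-\lfloor1/\eta\rfloor}+12\big(\sqrt{\eta nL}+L\big).$$
*An algorithm using a number of operations polynomial in $n,m,\alpha$ lists complete genotypes with estimated counts, unlisted genotypes being assigned zero. With probability at least $1-\delta$, all counts are correct to within $2\varepsilon$.*

*Proof.* Extend prefixes one locus at a time, and keep those whose estimated count exceeds $\varepsilon$. Abort if more than $n$ are kept at one level.

The prefixes that occur in the cohort have at most $nm\alpha$ one-step extensions. By Theorem 5(a), with probability at least $1-\delta$ all of these are estimated to within $\varepsilon$. On this event, induction shows that every kept prefix occurs in the cohort. So only these extensions are queried, and the algorithm does not abort. Every discarded prefix has at most $2\varepsilon$ carriers. ∎

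## 5 CONCLUSIONS

When missingness is independent of the genotype, the information it destroys about a pattern is exponentially small in the inverse missing rate. This holds for every length and every correlation among the failures, and a bounded score recovers the frequency to that accuracy. In the worst case, the weaker MAR assumption gives no protection at all.

The results have limits. Independence from the genotype is a real assumption, and it fails when one allele is harder to call than another. For independent erasures, the earlier methods have no error floor and remain preferable. The constants in Theorem 5 are not optimized, and are too large to be informative for a few dozen patients. Finally, we correct the weight of a pattern but do not speed up the NP-hard search for the best one.

It remains open to close the gap between $\tau^*$ and $\tau$ in Theorem 4 for a given family of masks, and to find the best finite-sample error for each such family.

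## APPENDIX A

### Cover times are mixtures of classical cover times

*Proof of Theorem 1.* If $U=\emptyset$, then $I(U)=0$ and both sides equal $1$. If some $v\in U$ has total rate zero, no winner contains it. Then $I(U)=C(U)=\infty$ and both sides vanish. Assume that neither case occurs.

*Step 1: exposing the arrival times.* Reveal the times $\xi_r$ in rounds. In each round, take the first $v\in U$ not covered by an earlier winner. Reveal $s=\min\{\xi_r:v\in R_r\}$ and the index attaining it, which is the winner of the round. No mask containing $v$ has won before.

Let $\ell(r)$ be the largest $s$ revealed so far in a round whose element belongs to $R_r$, or $0$ if there is none. Given the history, the times of the masks that have not won are independent, and $\xi_r-\ell(r)$ is exponential with rate $\lambda_r$. This is true initially. About the masks that do not win, a round reveals only that those containing $v$ have times exceeding $s$. Memorylessness therefore preserves the property.

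Every revealed $s$ is the first time at which some element of $U$ is covered, so $s\le C(U)$. At the end, the winners cover $U$. Hence $C(U)$ is the largest revealed value.

*Step 2: the algorithm simulates these rounds.* A round in Figure 1 starts with fresh independent unit exponentials. Their successive record values form a Poisson process of rate $1$, since each exceeds the previous one by an independent unit exponential. By (1) the marking is well defined. It splits this process into independent Poisson processes of rates $\lambda_r$, for the masks containing $v$, and an unmarked remainder.

For each such $r$, the first point with mark $r$ beyond $\ell(r)$ is $\ell(r)$ plus an exponential of rate $\lambda_r$. These points are independent, and the round ends at the earliest of them. Thus the final $s$ and the winner have the same conditional distribution as in Step 1, and the updates of $\ell$ and $U$ also agree.

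Each round ends almost surely, and there are at most $|U|$ rounds. The final $s$ of a round is its largest draw. Writing $z_1,z_2,\dots$ for all the draws, we conclude that $\max(z_1,\dots,z_{I(U)})$ has the distribution of $C(U)$.

*Step 3: stopping depends only on ranks.* Generate the marks from an auxiliary sequence independent of the draws. The algorithm compares a draw only with other draws or with $0$. So the event $\{I(U)=i\}$ is determined by the auxiliary sequence and the relative order of $z_1,\dots,z_i$.

The relative order of independent, identically distributed continuous variables is independent of their maximum. Therefore
$$\Pr\big(I(U)=i,\ \max(z_1,\dots,z_i)\le t\big)=a_i(U)(1-e^{-t})^i .$$
Summing over $i$ proves the theorem. ∎

## APPENDIX B

### Range and bias of the score

*Proof of Theorem 2.* We have $0\le b_i\le1$, so every $h_i$ is at most $1$, and $h_0>0$. For $1\le i\le T-2$ we have $\binom{T-1}{i}\ge T-1$. Also $|h_{T-1}|=2^{-T}\le1/(T-1)$. This proves the range.

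For $A\subseteq S$, let $\theta(A)=T\nu(R\cap A\ne\emptyset)$ be the total rate of the masks that meet $A$. No element of $A$ is covered by time $t$ with probability $e^{-t\theta(A)}$. Put $u=1-e^{-t}$. Inclusion–exclusion and Theorem 1 give, for $0\le u<1$,
$$G_U(u):=\sum_{A\subseteq U}(-1)^{|A|}(1-u)^{\theta(A)}=\sum_{i\ge0}a_i(U)u^i .\tag{2}$$

A set $A\subseteq V$ is contained in $V\setminus R$ with probability $1-\theta(A)/T$. Hence
$$\mathbb E_R\,G_{V\setminus R}(u)=\sum_{A\subseteq V}(-1)^{|A|}\Big(1-\frac{\theta(A)}T\Big)(1-u)^{\theta(A)}=G_V(u)+\frac{1-u}{T}\,G_V'(u).$$
Comparing coefficients in (2) yields
$$\mathbb E_R\,a_i(V\setminus R)=\Big(1-\frac iT\Big)a_i(V)+\frac{i+1}T\,a_{i+1}(V).$$
Multiply by $h_i$ and sum over $0\le i\le T-1$. With $h_{-1}=0$, we obtain
$$\mathbb E_R\,H(V\setminus R)=\sum_{i=0}^{T}a_i(V)\Big[\Big(1-\frac iT\Big)h_i+\frac iT\,h_{i-1}\Big].$$

We evaluate the bracket in three cases.

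- For $i=0$, it is $h_0=1-2^{-T}$.
- For $1\le i\le T-1$, use $\binom{T-1}{i}=(1-\frac iT)\binom Ti$ and $\binom{T-1}{i-1}=\frac iT\binom Ti$. The bracket equals $(-1)^i(b_i-b_{i-1})/\binom Ti=-(-1)^i2^{-T}$.
- For $i=T$, it is $h_{T-1}=-(-1)^T2^{-T}$.

Since $a_0(V)=\mathbf 1[V=\emptyset]$, it follows that
$$\mathbb E_R\,H(V\setminus R)=\mathbf 1[V=\emptyset]-2^{-T}\sum_{i=0}^T(-1)^ia_i(V).$$
By Theorem 1, the $a_i(V)$ are nonnegative and sum to at most $1$. The last sum therefore has absolute value at most $1$. ∎

## APPENDIX C

### Error bounds in a finite cohort

We use Proposition 1.1 of Chatterjee (2007). If $A(p,r)\in[0,1]$ for $1\le p,r\le n$, and $X=\sum_pA(p,\sigma(p))$ for a uniformly random permutation $\sigma$, then for $t\ge0$,
$$\Pr(|X-\mathbb EX|\ge t)\le2\exp\Big(-\frac{t^2}{4\,\mathbb EX+2t}\Big).\tag{3}$$

*Proof of Theorem 5(a).* The empirical distribution $\nu$ does not depend on $\sigma$, and $\nu(v\in R)\le d/n\le1/T$ on $S$. Each individual's mask has distribution $\nu$. Theorem 2 therefore gives
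$$|\mathbb E\hat N-N|\le n2^{-T}.$$

A carrier always receives the score $h_0$, and we put $Y_p=0$ for carriers. For a non-carrier with covering index $I_p$, put
$$Y_p=\frac{1+(T-1)h_{I_p}}{T}\in[0,1].$$
With $Y=\sum_pY_p$, we have $|\hat N-\mathbb E\hat N|=\frac T{T-1}|Y-\mathbb EY|\le2|Y-\mathbb EY|$.

Let $A(p,r)=\mathbb E[Y_p\mid\sigma(p)=r]$, so that $X=\mathbb E[Y\mid\sigma]$. We have $(T-1)2^{-T}\le1/4$ and $n/T<3d/2$. Theorem 2 then gives
$$\mathbb EX\le\frac nT\big(1+(T-1)2^{-T}\big)\le2d .$$
By (3), except with probability $2e^{-L}=\delta/2$,
$$|X-\mathbb EX|\le\sqrt{8dL}+2L .$$
On this event $X\le4d+3L$, because $\sqrt{8dL}\le2d+L$.

Given $\sigma$, the $Y_p$ are independent, lie in $[0,1]$ and have total variance at most $X$. By Bernstein's inequality, except with probability $\delta/2$,
$$|Y-X|\le\sqrt{2XL}+\tfrac23L .$$
When $X\le4d+3L$, the right side is at most $\sqrt{8dL}+4L$. On both events together,
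$$|\hat N-\mathbb E\hat N|\le4\sqrt{8dL}+12L\le12\big(\sqrt{dL}+L\big).$$
This proves the tail bound. Integrating it gives the bound in expectation.

For the running time, first list the at most $d$ masks that contain each locus of $S$. Each run of Figure 1 is stopped after $T$ draws, and each draw costs $O(k+d)$ operations. Since $Td\le n$, the $n$ runs cost $O(n^2+nTk)=O(n^2k)$. ∎

*Proof of Theorem 5(b).* Let $\tilde N$ be any estimator, possibly randomized. In each construction below the cohort is random. A lower bound on the average error implies the same bound for some fixed cohort.

First take $T$ binary loci and the all-zero pattern. Let the list contain each singleton mask $d$ times. Draw the genotypes independently, either all from the even-parity distribution or all from the odd-parity distribution. The records have the same joint distribution in both cases, and $N=0$ in the odd case. Therefore
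$$\mathbb E_{\rm even}|\tilde N-N|+\mathbb E_{\rm odd}|\tilde N-N|=\mathbb E_{\rm even}\big(|\tilde N-N|+|\tilde N|\big)\ge\mathbb E_{\rm even}N=n2^{1-T}.$$
One of the two errors is at least $n2^{-T}$.

Next take one binary locus that is hidden in $d$ individuals, and let the genotypes be independent fair bits. The number $B$ of hidden carriers is binomial with parameters $d$ and $1/2$, and is independent of the records. Let $B'$ be an independent copy. For every real $c$,
$$2\,\mathbb E|B-c|\ge\mathbb E|B-B'|=\tfrac12\,\mathbb E|Z|,$$
where $Z$ is a sum of $2d$ independent uniform signs. Hölder's inequality and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$ give
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\sqrt{2d/3}.$$
Conditioning on the records and on the estimator's randomness, its expected error is at least $\frac14\sqrt{2d/3}>\sqrt d/5$. ∎
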